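# THE SHARP TARGET-INDEPENDENT GAIN THRESHOLD FOR UNIQUENESS IN MEAN FIELD GAME BASED INTEGRAL CONTROL OF LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kizilkale, Salhab and Malhamé steer the mean temperature of many electric heaters through a game in which a cost coefficient is the absolute value of the integral of a function $g$ of the tracking error. They prove that a mean field equilibrium exists and is unique at small gain, and leave open whether any equilibrium reaches the target. For the infinite population game, we compute the largest Lipschitz constant $\lambda_c$ of $g$ that guarantees uniqueness for all targets. For linear $g$ and an explicitly bounded discount rate, all equilibria track all targets if and only if the gain is at most $\lambda_c$. For a fixed target strictly between the initial mean and the comfort limit, every equilibrium collapses to the comfort limit once the gain is large. For such targets, clamping the integrator at zero makes every equilibrium reach the target at every gain. The clamped equilibrium is unique if $g$ is linear or the population has one type.

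## 1 Introduction

The heat stored in dwellings can absorb fluctuations of renewable generation, provided that a very large number of devices can be coordinated. Mean field games [2, 3] suit this task because each device computes its own control from local and statistical information. In the collective target tracking scheme of Kizilkale, Salhab and Malhamé [1], which develops [4], each heater is pushed towards a comfort limit $z$. The strength of the push, called the pressure, is the absolute value of the integral of $g(\bar x-y)$. Here $\bar x$ is the mean temperature and $y$ is the target.

The main result of that work [1, Theorem 4] says that the mean field operator is Lipschitz in an exponentially weighted norm and has a fixed point. Uniqueness follows when the Lipschitz constant $\lambda$ of $g$ is small. The theorem does not say whether any fixed point converges to $y$, so [1] computes approximate fixed points that do.

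Later work has taken other routes. Lénet, Nazir and Malhamé [5] use an inverse Nash design, which fits the game to the desired outcome. Al Dandachly, Gao and Malhamé [6] prove uniqueness at every coupling strength for a finite horizon charging game. Their price depends on the current mean and multiplies a linear cost term, which reduces the game to a convex control problem. That reduction does not cover an integrated signal multiplying a quadratic term.

In this paper we improve the fixed point theorem of [1] in three ways.

- **Uniqueness.** We find the exact Lipschitz constant of the operator for linear $g$, and the optimal target-independent uniqueness threshold $\lambda_c$, for any number of heater types. For the data of [1], the guaranteed range grows from less than $6.7\times10^{-4}$ to about $151.8$.
- **Tracking.** We give explicit gain conditions under which an exact equilibrium reaches the target. Some restriction is necessary: for a target strictly between $z$ and the initial mean, all equilibria converge to $z$ at high gain.
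- **A remedy.** For those targets, a clamped integrator gives tracking at every gain. It also gives uniqueness if $g$ is linear or there is one type.

The model, the weighted norm and the use of Schauder's theorem come from [1]. Thresholds given by the minimum of a Laplace transform, and compactly supported subsolutions, are ideas from the theory of spreading speeds [7, 8]. Our convergence proof follows the pattern of Popov's argument [9], and our uniqueness proof for the clamped linear integrator is a monotonicity argument in the spirit of [3]. They rest on two identities for the mean response, which are analogues of the classical dissipation formulas for Fisher information and Hellinger distance.

Section 2 recalls the model. Section 3 states the fixed point theorem, and Section 4 treats convergence to the target. Section 5 evaluates the constants and Section 6 concludes. The proofs are in the appendices.

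We write $\|x\|_k=\sup_{t\ge0}e^{-kt}|x_t|$. The set $\mathcal Q$ consists of the nonnegative Lipschitz functions on $[0,\infty)$ that vanish at $0$. Convolution on $\mathbb R$ is denoted by $*$, and $C$ is a constant, independent of time, that may change from line to line.

## 2 ELECTRIC SPACE HEATER MODEL

In [1], heater $i$ faces a pressure $q$ and has dynamics and cost
$$dx^i_t=[-a^i(x^i_t-x^i_0)+b^iu^i_t]\,dt+\sigma\,dB^i_t,$$
$$J_i=\frac12\,\mathbb E\int_0^\infty e^{-\delta t}\big[q_t(x^i_t-z)^2+q^{x_0}(x^i_t-x^i_0)^2+r(u^i_t)^2\big]dt.$$
The $B^i$ are independent Wiener processes. The initial temperatures are i.i.d. with mean $\bar x_0$. There are $m$ types, and type $s$ has parameters $(a^s,b^s)$ and proportion $n_s$.

**A1:** $a^s,b^s,n_s,r,\delta>0$, $q^{x_0}\ge0$, $\sum_sn_s=1$, and $z<y\le\bar x_0$.

**A2:** $g$ is nondecreasing and locally Lipschitz, and $xg(x)>0$ for $x\ne0$.

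These assumptions hold throughout. Both choices of $g$ used in [1] satisfy A2, and the case $\bar x_0\le y<z$ follows by reflection. We denote by $\lambda$ the Lipschitz constant of $g$ on $I=[z-y,\bar x_0-y]$, and set
$$D=\bar x_0-z,\qquad \beta_s=(b^s)^2/r,\qquad \kappa_s=a^s(a^s+\delta)+\beta_sq^{x_0}.$$

We use the following facts from [1, Sections 2.3 and 3.1, and the proof of Lemma 8]. For $q\in\mathcal Q$, the mean $\bar x^s=\mathcal T^sq$ of the best responses of type $s$ starts at $\bar x_0$, stays in $[z,\bar x_0]$, and solves
$$\begin{aligned}
\dot\pi^s&=(2a^s+\delta)\pi^s+\beta_s(\pi^s)^2-q-q^{x_0},\\
\dot\alpha^s&=(a^s+\delta+\beta_s\pi^s)\alpha^s-(a^s\pi^s-q^{x_0})D,\\
\dot{\bar x}^s&=-a^s(\bar x^s-\bar x_0)-\beta_s\big(\pi^s(\bar x^s-z)+\alpha^s\big).
\end{aligned}\tag{1}$$

**Definition.** Let $\mathcal G$ be the set of continuous functions from $[0,\infty)$ to $[z,\bar x_0]$. For $\bar x\in\mathcal G$, put
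$$Q_t=\int_0^tg(\bar x_\tau-y)\,d\tau,\qquad q=|Q|,\qquad \mathcal M\bar x=\sum_sn_s\mathcal T^sq.\tag{2}$$
The mean field equilibria are the fixed points of $\mathcal M$. A fixed point is *desirable* if $\bar x_t\to y$. It is *collapsing* if $\bar x_t\to z$ and $q_t\to\infty$.

## 3 FIXED POINT ANALYSIS

### 3.1 A Second Order Form of the Equations

Put $X=\bar x^s-z$ and $Y=\pi^sX+\alpha^s$. Then (1) gives
$$\dot X=-a^s(X-D)-\beta_sY,\qquad \dot Y=(a^s+\delta)Y-qX-q^{x_0}(X-D).$$
Write $\mathcal Lf=\ddot f-\delta\dot f$. Eliminating $Y$ shows that $w_s=w_s[q]:=X/D$ is a bounded solution of
$$\mathcal Lw_s=V_sw_s-\kappa_s,\qquad V_s=\kappa_s+\beta_sq,\qquad w_s(0)=1.\tag{3}$$
We use the notation
$$\bar w=\sum_sn_sw_s,\qquad \theta=\frac{y-z}D,\qquad G(w)=g(D(w-\theta)),\qquad \Gamma(w)=\int_\theta^wG\ge0.$$
At a fixed point, $\bar x=z+D\bar w$ and $\dot Q=G(\bar w)$.

The steady responses to a constant pressure $c$ are
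$$W_s(c)=\frac{\kappa_s}{\kappa_s+\beta_sc},\qquad W(c)=\sum_sn_sW_s(c).$$
Since $W$ decreases strictly from $1$ to $0$, there is a unique $q^*$ with $W(q^*)=\theta$.

### 3.2 Fixed Point Theorem

Factor $P_s(k)=\kappa_s+\delta k-k^2$ as $(\rho_s-k)(\nu_s+k)$ with $\rho_s>\nu_s>0$, and let $\bar k=\min_s\rho_s$. Define
$$R_k=\frac Dk\sum_s\frac{n_s\beta_s}{P_s(k)},\qquad \lambda_c=\Big(\min_{0<k<\bar k}R_k\Big)^{-1}.\tag{4}$$
The minimum exists because $R_k\to\infty$ at both endpoints. We also need
$$\ell=\sum_s\frac{n_s\beta_s(\delta^2+2\kappa_s)}{\kappa_s^2\sqrt{\delta^2+4\kappa_s}},\qquad \lambda_d=\frac1{2D\ell}.\tag{5}$$
Neither $\lambda_c$ nor $\lambda_d$ depends on $y$ or $g$.

**Theorem 1.** *Under A1 and A2:*

*i. For $0<k<\bar k$ and $\bar x,\tilde x\in\mathcal G$,*
$$\|\mathcal M\bar x-\mathcal M\tilde x\|_k\le\lambda R_k\|\bar x-\tilde x\|_k.$$
*For $g(x)=\lambda x$, this constant is optimal for every target.*

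*ii. $\mathcal M$ has a fixed point. It is unique if $\lambda\le\lambda_c$.*

*iii. If $\liminf_{x\uparrow0}g(x)/x>\lambda_c$, then $\mathcal M$ has a collapsing fixed point for every $y$ sufficiently close to $\bar x_0$.*

*iv. Let $\mu>\lambda_c$. For every $y<\bar x_0$ sufficiently close to $\bar x_0$, there is a $g$ with $\lambda=\mu$ for which $\mathcal M$ has both a desirable and a collapsing fixed point. If $\mu\le\lambda_d$, one can take $g(x)=\mu x$.*

**Corollary 2.** *Suppose that $16\delta^2\le\min_s\kappa_s$. Then $\lambda_c<\lambda_d$, and for $\lambda\le\lambda_c$ the unique fixed point is desirable. For $g(x)=\mu x$, the following are equivalent:*

*(a) $\mu\le\lambda_c$;*

*(b) for every $y\in(z,\bar x_0]$, the fixed point is unique;*

*(c) for every $y\in(z,\bar x_0]$, every fixed point is desirable.*

**Remark 3.** Since $P_s(a^s+\delta)\ge0$, the range of $k$ contains the range $0<k<\min_sa^s+\delta$ of [1]. For $\lambda<\lambda_c$, the iterates of $\mathcal M$ converge geometrically to the equilibrium in the norm that minimizes (4). For $m=1$ the minimizer is $k=(\delta+\sqrt{\delta^2+3\kappa})/3$, and $\lambda_c\approx2\kappa^{3/2}/(3\sqrt3\,\beta D)$ for small $\delta$.

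## 4 DESIRABLE FIXED POINTS

We now fix a target $y<\bar x_0$ and allow arbitrary gains. Rates of convergence require one more assumption, which both examples in [1] satisfy.

**A3:** $|g(x)|\ge c|x|$ on $I$ for some $c>0$.

### 4.1 Tracking and Collapse

**Theorem 4.** *Assume A1, A2 and $d:=\bar x_0-y>0$.*

*i. Each fixed point of $\mathcal M$ is collapsing or has bounded $Q$. In the second case, it is desirable if and only if $Q$ has a last zero, and this always holds if $g$ is linear or $m=1$. Every desirable fixed point has $q_t\to q^*$. Under A3, its mean and pressure converge exponentially.*

*ii. A desirable fixed point exists if $|g|\le\lambda_d\,d$ on $I\cap[-d,d]$, and in particular if $\lambda\le\lambda_d$.*

*iii. A desirable fixed point also exists if $m=1$, $g(x)=\mu x$, $100\delta^2\le\kappa$ and*
$$\mu\le\frac{3\kappa^{3/2}}{\beta(y-z)}.$$

*iv. Let $g=\mu g_1$, where $g_1$ satisfies A2. For all sufficiently large $\mu$, every fixed point is collapsing.*

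### 4.2 A Clamped Integrator

Collapse comes from the absolute value in (2). Once $Q$ is negative, an undershoot raises the pressure, and this deepens the undershoot. A standard anti-windup device is to stop the integrator at zero. This amounts to replacing $|Q|$ by the Skorokhod reflection [10]
$$q_t=Q_t-\min_{\tau\le t}Q_\tau=\max_{\tau\le t}\int_\tau^tg(\bar x_\xi-y)\,d\xi.\tag{6}$$
Let $\mathcal M^+$ be the operator (2) with this pressure.

**Theorem 5.** *Assume A1, A2 and $y<\bar x_0$. For every gain and discount rate:*

*i. $\mathcal M^+$ has a fixed point, and every fixed point satisfies $(\bar x_t,q_t)\to(y,q^*)$. Under A3 the convergence is exponential.*

*ii. The fixed point is unique if $g$ is linear or $m=1$.*

## 5 NUMERICAL VALUES

The simulations in [1] use one type, with $a=0.27/0.57$, $b=1/0.57$, $\delta=0.001$, $q^{x_0}=200$, $r=10$, $\bar x_0=21$, $z=17$ and $y=20$. Thus $\beta\approx0.3078$ and $\kappa\approx61.78$, and both conditions on $\delta$ above hold.

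The constant $R_k$ constructed in [1, Appendix B] is at least its third summand, which is
$$\frac{\beta\kappa D}{a(a+\delta)\,k(2a+\delta-k)}\ge\frac{\beta\kappa D}{a(a+\delta)(a+\delta/2)^2}>1500.$$
The contraction argument there therefore needs $\lambda<6.7\times10^{-4}$. Formulas (4) and (5) give $\lambda_c\approx151.8$ and $\lambda_d\approx197.2$.

The bound in Theorem 4(iii) is about $1578$. It covers the gain $\mu=1484$ at which [1] computes a near fixed point. At that gain there is thus an exact equilibrium that converges exponentially to the target.

## 6 CONCLUDING REMARKS

The constant $\lambda_c$ is the exact limit of uniqueness guarantees that hold for all targets. High gain drives the original scheme to the comfort limit, and clamping the integrator removes this failure.

For a single fixed target, uniqueness may persist beyond $\lambda_c$. When $g$ is nonlinear and $m\ge2$, we have not excluded bounded oscillating fixed points of $\mathcal M$, or several desirable fixed points of $\mathcal M^+$. All our results concern the infinite population. The $\epsilon$-Nash statement [1, Theorem 6] is formulated for any fixed point of $\mathcal M$, and we have not studied its analogue for $\mathcal M^+$.

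## A Preliminary results

**Lemma 6.** *Let $V\ge\kappa_s$ be continuous, and let $f,e,\zeta\in C^2[0,\infty)$.*

*i. If $f$ is bounded above, $f(0)\le0$ and $\mathcal Lf\ge Vf$, then $f\le0$.*

*ii. If $e$ is bounded, $\zeta\ge0$, $|e(0)|\le\zeta(0)$ and $|(V-\mathcal L)e|\le(\kappa_s-\mathcal L)\zeta$, then $|e|\le\zeta$.*

**Proof.** Take $0<k<\rho_s$ and $\eta>0$. The function $f-\eta e^{kt}$ satisfies the same inequalities as $f$ and tends to $-\infty$. A positive maximum would be interior. There $\mathcal L$ of the function is nonpositive, which is a contradiction. Letting $\eta\to0$ proves (i). For (ii), apply (i) to $\pm e-\zeta$. ∎

The Green function of $\kappa_s-\mathcal L$ on $\mathbb R$ is
$$K_s(t)=\frac1{\rho_s+\nu_s}\begin{cases}e^{-\nu_st},&t\ge0,\\ e^{\rho_st},&t\le0.\end{cases}$$
Direct integration gives, for $0\le k<\rho_s$,
$$\int K_se^{-kt}dt=\frac1{P_s(k)},\qquad \int tK_s\,dt\ge0,\qquad \sum_sn_s\beta_s\int|t|K_s\,dt=\ell.\tag{7}$$
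For two pressures $q,\tilde q$ with responses $w_s,\tilde w_s$, equation (3) gives
$$\mathcal L(w_s-\tilde w_s)=V_s(w_s-\tilde w_s)+\beta_s(q-\tilde q)\tilde w_s.\tag{8}$$

**Lemma 7.** *Let $q\in\mathcal Q$ be $L$-Lipschitz.*

*i. $w_s[q]$ is the only bounded solution of (3). It is nonincreasing in $q$ and satisfies $0<w_s\le1$ and $w_s\ge W_s(\sup q)$.*

*ii. $|\dot w_s(t)|+|\ddot w_s(t)|\le C(1+\max_{[t,t+1]}q)$, with $C$ independent of $q$.*

*iii. The map $q\mapsto w_s[q]$ is continuous for locally uniform convergence.*

*iv. If $t_n\to\infty$ and $q(t_n+\cdot)$ tends to a constant $c$ locally uniformly on $\mathbb R$, then $w_s(t_n)\to W_s(c)$.*

*v. $|\bar w(t)-W(q_t)|\le\ell L$ for all $t$.*

*vi. If $q_t>0$, then $w_s(t)\le\dfrac2{\beta_sq_t}\Big(\kappa_s+\dfrac{4\delta L}{q_t}+\dfrac{8L^2}{q_t^2}\Big)$.*

**Proof.** i) Apply Lemma 6 to $w_s-1$, to $W_s(\sup q)-w_s$ (with $W_s(\infty)=0$), and to (8). A zero of $w_s$ would be an interior minimum with $\mathcal Lw_s=-\kappa_s<0$, which is impossible.

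ii) By the mean value theorem, $|\dot w_s|\le1$ somewhere in $[t,t+1]$. Integrate (3) from that point as a first order equation for $\dot w_s$.

iii), iv) By (ii) and Arzelà–Ascoli, subsequences converge locally in $C^1$ to bounded solutions of the limiting equation. In (iii) the limit is unique by (i). In (iv) it solves $\mathcal Lw=(\kappa_s+\beta_sc)w-\kappa_s$ on $\mathbb R$, so it equals $W_s(c)$.

v) Fix $t_0$ and let $e=w_s-W_s(q_{t_0})$. Then
$$|(V_s-\mathcal L)e|\le\beta_sL|t-t_0|,\qquad 0\le e(0)\le\beta_sLt_0/\kappa_s.$$
Put $\zeta=\beta_sL\,K_s*|\cdot-t_0|$. By (7),
$$\zeta(0)\ge\beta_sL\int K_s(\tau)(t_0+\tau)\,d\tau\ge\beta_sLt_0/\kappa_s.$$
Lemma 6 gives $|e(t_0)|\le\zeta(t_0)=\beta_sL\int|\tau|K_s\,d\tau$. Sum over $s$ with weights $n_s$.

vi) Let $c$ be the claimed bound at time $t_0$, and let $T=q_{t_0}/(2L)\le t_0/2$. On $[t_0-T,t_0+T]$ we have $q\ge q_{t_0}/2$. There the function $\zeta=c+(t-t_0)^2/T^2$ satisfies
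$$(V_s-\mathcal L)\zeta\ge\tfrac12\beta_sq_{t_0}c-2/T^2-2\delta/T=\kappa_s.$$
So $w_s-\zeta$ has no positive interior maximum. It is negative at both endpoints, and hence $w_s(t_0)\le c$. ∎

**Lemma 8.** *i. Every nonempty closed convex subset of $(\mathcal G,\|\cdot\|_k)$ that is invariant under $\mathcal M$, or under $\mathcal M^+$, contains a fixed point of that operator.*

*ii. Put*
$$L=\max_I|g|,\qquad C_0=\max\Big\{1,\max_s\frac{4(\kappa_s+4\delta+8)}{\theta\beta_s}\Big\},\qquad A=C_0(1+L^{2/3}).$$
*Every fixed point of $\mathcal M^+$ has $q\le A$. Every fixed point of $\mathcal M$ has $q\le A$ or is collapsing.*

**Proof.** i) On $\mathcal G$, convergence in $\|\cdot\|_k$ is locally uniform convergence. Both pressures are $L$-Lipschitz and depend continuously on $\bar x$. By Lemma 7(ii) and (iii), both operators are continuous with relatively compact range. Schauder's theorem applies.

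ii) By Lemma 7(vi), $q_t\ge A$ implies $\bar w(t)\le\theta/2$, and therefore $\dot Q_t\le G(\theta/2)<0$. Thus neither $Q$ in (2) nor the pressure (6) can rise above $A$. If $Q$ in (2) reaches $-A$, then $\dot Q\le G(\theta/2)$ from that time on. In this case $q\to\infty$, and $\bar w\to0$ by Lemma 7(vi). ∎

The next lemma contains the two identities announced in the introduction. Write $\chi_s=\dot w_s/w_s$, and mark the quantities associated with $\tilde q$ by a tilde.

**Lemma 9.** *Let $q,\tilde q\in\mathcal Q$, $v_s=\sqrt{w_s\tilde w_s}$ and $h_s=(\sqrt{w_s}-\sqrt{\tilde w_s})^2$. Then*
$$\mathcal Lh_s=\frac{\beta_s}2(q-\tilde q)(w_s-\tilde w_s)+\Big(\frac{V_s+\tilde V_s}2+\frac{\kappa_s}{v_s}\Big)h_s+\frac{v_s}2(\chi_s-\tilde\chi_s)^2.\tag{9}$$
*Moreover, almost everywhere,*
$$\mathcal L\Phi=\dot q\,\dot{\bar w}+\Psi,\tag{10}$$
*where*
$$\Phi=\sum_s\frac{n_s\dot w_s^2}{2\beta_sw_s},\qquad \Psi=\sum_s\frac{n_s}{2\beta_s}\big[(V_sw_s+\kappa_s)\chi_s^2+2w_s\dot\chi_s^2\big].$$

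**Proof.** We drop the index $s$. Differentiating $\dot v=v(\chi+\tilde\chi)/2$ gives
$$2\mathcal Lv=v\Big(\frac{\mathcal Lw}w+\frac{\mathcal L\tilde w}{\tilde w}\Big)-\frac v2(\chi-\tilde\chi)^2.$$
Insert this and (3) into $\mathcal Lh=\mathcal Lw+\mathcal L\tilde w-2\mathcal Lv$. The terms coming from the constant $-\kappa$ add up to $\kappa h/v$. The terms containing $V$ and $\tilde V$ add up to
$$Vw+\tilde V\tilde w-v(V+\tilde V)=\tfrac12(V+\tilde V)h+\tfrac12(V-\tilde V)(w-\tilde w).$$
This proves (9).

By (3), $\ddot w$ is locally Lipschitz and $\mathcal L\dot w=V\dot w+\beta\dot qw$ almost everywhere. The chain rule gives
$$\mathcal L(\dot w^2/w)=2\chi\mathcal L\dot w-\chi^2\mathcal Lw+2w\dot\chi^2=2\beta\dot q\dot w+(Vw+\kappa)\chi^2+2w\dot\chi^2.$$
Summing with weights $n_s/(2\beta_s)$ proves (10). ∎

We will use Barbalat's lemma [9]: a uniformly continuous integrable function on $[0,\infty)$ tends to zero.

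**Lemma 10.** *Let $q\in\mathcal Q$ be bounded, and let $\bar w=\bar w[q]$.*

*i. If $\inf_T\int_0^T\dot q\,\dot{\bar w}\,dt>-\infty$, then $\bar w-W(q)\to0$.*

*ii. If $\dot q=\pm G(\bar w)$ for all large $t$, with a fixed sign, then $(\bar w,q)\to(\theta,q^*)$. Under A3 the convergence is exponential.*

**Proof.** i) By Lemma 7, each $w_s$ is bounded away from zero and has bounded first and second derivatives. By (3), $\ddot w_s$ is Lipschitz. Hence $E=\sum_s(\dot w_s^2+\ddot w_s^2)$ is bounded and Lipschitz. Since $\ddot w_s=w_s(\dot\chi_s+\chi_s^2)$ and $w_s-W_s(q)=\mathcal Lw_s/V_s$, we have
$$E\le C\Psi,\qquad |\Phi|+|\dot\Phi|\le CE,\qquad |\bar w-W(q)|\le C\sqrt E.\tag{11}$$
Integrating (10) shows that $\Psi$, and hence $E$, is integrable. So $E\to0$, and (11) proves the claim.

ii) For large $t$ we have $\dot q\,\dot{\bar w}=\pm\frac d{dt}\Gamma(\bar w)$, so the proof of (i) applies. For large $T$,
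$$|G(\bar w(T))|\le|q_{T+1}-q_T|+C\int_T^{T+1}|\dot{\bar w}|\,dt.$$
The inverse of $W$ is Lipschitz on $W([0,\sup q])$. With (11), this gives
$$G(\bar w(T))^2\le C\Big(E(T)+E(T+1)+\int_T^{T+1}E\,dt\Big).\tag{12}$$
Therefore $\bar w\to\theta$, and then $q\to q^*$.

Under A3, $\Gamma\le CG^2$ on $[0,1]$. Let $F(T)=\int_T^\infty E\,dt$. Integrating (10) over $[T,\infty)$ gives
$$F(T)\le C\big(E(T)+G(\bar w(T))^2\big).$$
Insert (12) and integrate over $T\in[t,t+1]$. This yields $F(t+2)\le C(F(t)-F(t+2))$, so $F$ decays exponentially. Since $E$ is nonnegative and Lipschitz, $E^2\le CF$. The exponential convergence of $\bar w$ and $q$ now follows from (12), A3 and (11). ∎

## B Proofs of the tracking theorems

**Proof of Theorem 5.** We first record some properties of (6) at a fixed point. On $\{q>0\}$ we have $\dot q=G(\bar w)$, and on $\{q=0\}$ we have $\dot q=0$ almost everywhere. At a zero $t>0$ of $q$, the function $Q$ is at its running minimum, so $\bar w(t)\le\theta$. If this zero is the left endpoint of a component of $\{q>0\}$, then also $\dot Q_t\ge0$, so $\bar w(t)=\theta$.

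i) By Lemma 8, a fixed point exists and every fixed point has bounded pressure. On each component of $\{q>0\}$ we have $\dot q\,\dot{\bar w}=\frac d{dt}\Gamma(\bar w)$. At the left endpoint, $\Gamma(\bar w)$ equals $\Gamma(1)$ for the component starting at $0$, and vanishes for all the others. Summing over the components in $[0,T]$ gives
$$\int_0^T\dot q\,\dot{\bar w}\,dt\ge-\Gamma(1)+\mathbf 1_{\{q_T>0\}}\Gamma(\bar w(T)).\tag{13}$$
By Lemma 10(i), $W(q)-\bar w\to0$. At a positive zero of $q$, this difference is at least $1-\theta>0$. Hence $q$ has a last zero, and Lemma 10(ii) applies.

ii) Take two fixed points, and suppose first that $g(x)=\mu x$. The difference $\dot q-\dot Q$ is nonnegative almost everywhere and vanishes where $q>0$. The same holds for the second fixed point. Hence
$$\frac12\frac d{dt}(q-\tilde q)^2\le\mu D\,(q-\tilde q)\sum_sn_s(w_s-\tilde w_s),$$
and the right side has a nonnegative integral over every $[0,t]$.

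The function $H=\sum_sn_sh_s/\beta_s$ is bounded and nonnegative, with $H(0)=\dot H(0)=0$. Integrating (9) gives
$$\dot H(t)\ge\delta H(t)+\min_s\kappa_s\int_0^tH\,d\tau.$$
If $H$ were positive somewhere, it would be unbounded. So $H\equiv0$, and the fixed points coincide.

Now let $m=1$ with $g$ arbitrary, and put $e=w-\tilde w$. By (6), $|q_t-\tilde q_t|\le\lambda D\int_0^t|e|$. If $\dot e(0)=0$, then (8) and Gronwall's inequality give $e\equiv0$. Otherwise we may assume $\dot e(0)>0$. As long as $\dot e>0$, we have $e\ge0$, then $q\ge\tilde q$ by (6), and then $\ddot e\ge0$ by (8). Thus $\dot e\ge\dot e(0)$ for all time, which contradicts boundedness. ∎

**Proof of Theorem 4.** i) The first alternative is Lemma 8(ii). If $Q$ is bounded and has a last zero, Lemma 10(ii) gives all the convergence claims. Conversely, a desirable fixed point has $\dot Q\to0$. If $Q$ vanished at times $t_n\to\infty$, then $q(t_n+\cdot)\to0$ locally uniformly. Lemma 7(iv) would give $\bar w(t_n)\to1\ne\theta$.

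Now suppose that $Q$ is bounded and that $g$ is linear or $m=1$. Put $e_s=w_s-W_s(q^*)$ and $\gamma_s=g(De_s)$. In both cases $\sum_sn_s\gamma_s=\dot Q$. By (3),
$$\mathcal Le_s=V_se_s+\beta_sW_s(q^*)(q-q^*).$$
With $c_s=n_s/(\beta_sW_s(q^*))$, it follows that
$$\sum_sc_sV_se_s\gamma_s=\sum_sc_s\gamma_s\mathcal Le_s-(|Q|-q^*)\dot Q.$$
The last term is the derivative of a bounded function. Also,
$$\int_0^T\gamma_s\mathcal Le_s\,dt=\Big[\gamma_s\dot e_s-\delta\int_0^{e_s}g(D\xi)\,d\xi\Big]_0^T-\int_0^T\dot\gamma_s\dot e_s\,dt\le C,$$
because $g$ is nondecreasing. Each $e_s\gamma_s$ is therefore nonnegative, Lipschitz and integrable, so it tends to zero. By A2, $e_s\to0$, and the fixed point is desirable.

ii) Let $\epsilon=1-\theta=d/D$ and $\hat g(x)=g(\max\{x,-d\})$. Then $\hat g$ satisfies A2, and $|\hat g|\le\lambda_d\,d$ on $I$. Take a fixed point of $\mathcal M^+$ for $\hat g$. Lemma 7(v) gives
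$$|\bar w-W(q)|\le\epsilon/2.$$
At a positive zero of $q$ we would have $W(q)-\bar w\ge\epsilon$. Hence $q=Q>0$ on $(0,\infty)$.

Whenever $W(q)<\theta-\epsilon/2$, we have $\bar w<\theta$, so $W(q)$ is increasing. Since $W(q_0)=1$, this region is never entered. Thus $\bar w\ge\theta-\epsilon$, that is, $\bar x-y\ge-d$. Along this trajectory $\hat g=g$ and $q=|Q|$. It is therefore a fixed point of $\mathcal M$ for $g$, and it is desirable by Theorem 5.

iii) Take the fixed point of $\mathcal M^+$, and keep the notation $\epsilon=1-\theta$. It suffices to show that $q$ has no positive zero.

We first show that $w\ge\theta-\epsilon$. Suppose that $\inf w<\theta$. Since $w\to\theta$, the infimum is attained at some $T>0$. There $\dot w=0$ and $\ddot w\ge0$. Hence $\Phi(T)=\dot\Phi(T)=0$, and $q_T>0$ by (3). At time $0$ we have $\ddot w=\delta\dot w$ and $\dot w\le0$, so
$$(\dot\Phi-\delta\Phi)(0)=\frac{\delta\dot w(0)^2-\dot w(0)^3}{2\beta}\ge0.$$
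Integrating (10) and using (13) gives $\Gamma(w(T))\le\Gamma(1)$. Since $\Gamma(w)=\mu D(w-\theta)^2/2$, the bound follows.

Suppose now that the last zero $t_1$ of $q$ is positive. Then $w(t_1)=\theta$. Moreover $\dot w(t_1)>0$. Otherwise (3) would give $\ddot w(t_1)<0$, so that $w<\theta$ and $q=0$ just after $t_1$. Reverse time by setting, for $0\le\tau\le\sqrt\kappa\,t_1$,
$$f(\tau)=\frac{\theta-w(t_1-\tau/\sqrt\kappa)}\epsilon,\qquad p(\tau)=\frac{\beta\theta}{\kappa\epsilon}\,q(t_1-\tau/\sqrt\kappa).$$
Then $f(0)=p(0)=0$, $f'(0)>0$ and $f\le1$. Where $f,f'\ge0$, equation (3), the inequality $\dot q\ge\dot Q$ and the hypotheses give
$$f''\ge1+f-p-f'/10,\qquad p'\le3f\quad\text{a.e.}$$

Let $Z(f)=\frac85f+f^2-\frac85f^{5/2}$. On $[0,1]$ we have $f\le Z(f)<4$. We claim that $f'>\sqrt{Z(f)}$ throughout. This holds at $\tau=0$. Up to a first time of equality we have $f'\ge\sqrt f$, so $p'\le3\sqrt f\,f'$ and $p\le2f^{3/2}$. At that time $0<f'<2$, and
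$$\big((f')^2-Z(f)\big)'=f'\big(2f''-Z'(f)\big)\ge f'\Big(\frac25-\frac{f'}5\Big)>0.$$
This is impossible at a first zero, which proves the claim. Hence $f$ is increasing. But $f(\sqrt\kappa\,t_1)=-1$, a contradiction.

iv) Suppose that there are noncollapsing fixed points for a sequence $\mu\to\infty$. Put $\tau=\mu^{1/3}t$, $U=\mu^{-2/3}Q$ and $G_1=G/\mu$. By Lemma 8(ii), $U$ is bounded uniformly in $\mu$. In the new time variable,
$$w_s''-\delta\mu^{-1/3}w_s'=\beta_s|U|w_s-\mu^{-2/3}\kappa_s(1-w_s),\qquad U'=G_1(\bar w).$$
As in Lemma 7(ii), $w_s'$ and $w_s''$ are uniformly bounded. A subsequence therefore converges locally to a solution of
$$w_s''=\beta_s|U|w_s,\qquad U'=G_1(\bar w),\qquad w_s(0)=1,\quad U(0)=0,$$
with $0\le w_s\le1$ and $U$ bounded.

The function $\bar w$ is convex and bounded, so it decreases to a limit. This limit is $\theta$, because $U$ is bounded. Hence $\bar w\ge\theta$ and $U$ is nondecreasing. Since $G_1(1)>0$, we have $U(1)>0$. For $\tau\ge1$ it follows that $\bar w''\ge\theta\,U(1)\min_s\beta_s>0$, which contradicts boundedness. ∎

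## C Proof of the fixed point theorem

The response to a small pressure is governed by the positive continuous kernel
$$S(t)=D\sum_sn_s\beta_s\int_{-\infty}^tK_s(\tau)\,d\tau.$$
It tends to zero as $t\to-\infty$. By (7), $\int S(t)e^{-kt}dt=R_k$ for $0<k<\bar k$.

**Lemma 11.** *Let $\phi\ge0$ be continuous with compact support. Put $\phi_T=\phi(\cdot-T)$ and $p_T(t)=\int_{-\infty}^t\phi_T$, where $T$ is so large that $\phi_T$ is supported in $(0,\infty)$. As $\eta\downarrow0$ and $T\to\infty$,*
$$\sup_{t\ge0}\Big|\frac D\eta\big(1-\bar w[\eta p_T](t)\big)-(S*\phi)(t-T)\Big|\longrightarrow0.$$

**Proof.** The function $u_s=(1-w_s[\eta p_T])/\eta$ solves $(\kappa_s-\mathcal L)u_s=\beta_sp_Tw_s$ with $u_s(0)=0$. By Lemma 7(i), $0\le1-w_s\le C\eta$, with $C$ independent of $T$. If $w_s$ is replaced by $1$ on the right side, the bounded solution is
$$\beta_s\big[(K_s*p_T)(t)-e^{-\nu_st}(K_s*p_T)(0)\big].$$
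By Lemma 6, this differs from $u_s$ by at most $C\eta$. Since $D\sum_sn_s\beta_sK_s*p_T=S*\phi_T$, the supremum is at most $C\eta+(S*\phi)(-T)$. ∎

**Lemma 12.** *If $\mu>\lambda_c$, there is a continuous, compactly supported $\phi\ge0$, not identically zero, with $\mu S*\phi>\phi$ on its closed support.*

**Proof.** Let $k$ minimize (4), and put $J(t)=\mu S(t)e^{-kt}$. Then
$$\int J\,dt=\mu/\lambda_c>1,\qquad \int tJ\,dt=-\mu\frac{dR_k}{dk}=0.$$
The integrals $\int_0^BtJ$ and $\int_{-B}^0|t|J$ increase continuously to the same limit. We can therefore restrict $J$ to an interval, contained in some $[-B,B]$, so that the restriction $J_0$ has mass $j>1$ and first moment zero.

Let $\psi(t)=(1-t^2/\omega^2)_+^2$ with $\omega\ge10B$. This function is convex on each of the two half-lines $|t|\ge0.6\,\omega$. For $|t|\ge0.7\omega$, Jensen's inequality gives $J_0*\psi\ge j\psi$. For $|t|\le0.7\omega$ we have $\psi\ge1/4$. Since $\psi$ is $(2/\omega)$-Lipschitz, we get $J_0*\psi\ge j(\psi-2B/\omega)\ge\psi$ there once $\omega$ is large.

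Thus $J_0*\psi\ge\psi$ everywhere. As $J>0$ and $\omega>B$, we have $J*\psi>J_0*\psi$ on $[-\omega,\omega]$. Take $\phi(t)=e^{kt}\psi(t)$. ∎

**Proof of Theorem 1.** i) Let $N=\|\bar x-\tilde x\|_k>0$. The two pressures satisfy $|q_t-\tilde q_t|\le\lambda N(e^{kt}-1)/k$. Put $c_s=\min\{1,P_s(k)/\kappa_s\}>0$ and
$$\zeta_s=\frac{\beta_s\lambda N}{kP_s(k)}(e^{kt}-c_s).$$
Then $\zeta_s\ge0$ and $(\kappa_s-\mathcal L)\zeta_s\ge\beta_s|q-\tilde q|$. By (8) and Lemma 6, $|w_s-\tilde w_s|\le\zeta_s$. Consequently
$$e^{-kt}|\mathcal M\bar x-\mathcal M\tilde x|(t)<\lambda R_kN\quad\text{for every }t\ge0.\tag{14}$$

For optimality, let $g(x)=\lambda x$ and take a continuous, compactly supported $\phi$ with $0\le\phi(t)\le e^{kt}$. For small $\eta$, the functions $\bar x\equiv y$ and $\tilde x=y-\eta\phi_T$ belong to $\mathcal G$, and $\|\bar x-\tilde x\|_k\le\eta e^{-kT}$. Their pressures are $0$ and $\lambda\eta p_T$. Evaluating their images at $t=T$ and applying Lemma 11 shows that the Lipschitz constant is at least $\lambda(S*\phi)(0)$. As $\phi$ increases to $e^{kt}$, this tends to $\lambda R_k$.

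ii) Existence, already proved in [1], follows from Lemma 8(i). The left side of (14) is continuous and tends to zero, so it attains its supremum. If $\lambda\le\lambda_c$ and $k$ minimizes (4), we obtain $\|\mathcal M\bar x-\mathcal M\tilde x\|_k<\|\bar x-\tilde x\|_k$ whenever $\bar x\ne\tilde x$. This proves uniqueness, including at $\lambda=\lambda_c$.

iii) We prove a stronger statement, which is needed for (iv). *Let $g$ be as in (iii). Suppose that $y_n\le\bar x_0$ tends to $\bar x_0$, and that functions $g_n$ satisfying A2 tend to $g$ uniformly on $[-D,D]$. Then the operator $\mathcal M_n$ associated with $(g_n,y_n)$ has a collapsing fixed point for all large $n$.*

Choose $\mu>\lambda_c$ and $x_1\in(0,D)$ such that $g(-x)\le-\mu x$ on $[0,x_1]$. Take $\phi$ from Lemma 12. By Lemma 11, we can fix $T$ large and $\eta$ small so that $u=\eta\phi_T$ satisfies $u\le x_1$ and
$$D\big(1-\bar w[\mu\eta p_T]\big)>u\quad\text{on }\operatorname{supp}u.\tag{15}$$
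Let $\mathcal G'=\{\bar x\in\mathcal G:\bar x\le\bar x_0-u\}$. Since $g_n$ is nondecreasing, the pressure of any $\bar x\in\mathcal G'$ is at least
$$\underline q_n(t)=\Big(-\int_0^tg_n(\bar x_0-y_n-u_\tau)\,d\tau\Big)_+.$$
These functions converge locally uniformly to $-\int_0^tg(-u_\tau)\,d\tau\ge\mu\eta p_T(t)$. By (15) and Lemma 7(i) and (iii), for large $n$ we have $D(1-\bar w[\underline q_n])\ge u$ on the compact set $\operatorname{supp}u$. The same inequality is trivial elsewhere. So $\mathcal M_n\mathcal G'\subset\mathcal G'$, and Lemma 8(i) gives a fixed point in $\mathcal G'$.

Suppose that infinitely many of these fixed points are not collapsing. By Lemma 8(ii), their pressures are uniformly bounded. By Lemma 7(ii) and (iii), a subsequence converges locally uniformly to a fixed point $\bar x\in\mathcal G'$ for $g$ and the target $\bar x_0$, with bounded pressure
$$q_t=-\int_0^tg(\bar x_\tau-\bar x_0)\,d\tau.$$
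This pressure is nondecreasing, and it is not identically zero because $u\not\equiv0$. It thus has a finite limit $c>0$. Lemma 7(iv) gives $\bar w\to W(c)<1$. Then $\dot q$ has a positive limit, which contradicts boundedness.

iv) Let $d=\bar x_0-y$. Let $g_y$ be odd, continuous and piecewise linear, with slope $\min\{\mu,\lambda_d\}$ on $[-d,d]$ and slope $\mu$ elsewhere. When $d<y-z$, its Lipschitz constant on $I$ is $\mu$. Theorem 4(ii) gives a desirable fixed point. As $y\uparrow\bar x_0$, the functions $g_y$ tend uniformly to $\mu x$, so the statement proved in (iii) gives a collapsing one. If $\mu\le\lambda_d$, then $g_y(x)=\mu x$. ∎

**Proof of Corollary 2.** The maximum of $x+x^2/4-x^3$ on $[0,\infty)$ is $13/27$, attained at $x=2/3$. Since $\delta\le\sqrt{\kappa_s}/4$, this gives $kP_s(k)\le\frac{13}{27}\kappa_s^{3/2}$. With $\Sigma=D\sum_sn_s\beta_s\kappa_s^{-3/2}$, formulas (4) and (5) yield
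$$\frac1{\lambda_c}\ge\frac{27}{13}\Sigma>\frac{33}{16}\Sigma\ge\frac1{\lambda_d}.$$

Let $\lambda\le\lambda_c$. For $y<\bar x_0$, the unique fixed point is desirable by Theorem 4(ii). For $y=\bar x_0$, it is the constant trajectory. Hence (a) implies (b) and (c).

If $\mu>\lambda_c$, Theorem 1(iii) gives a collapsing fixed point for all targets near $\bar x_0$, so (c) fails. At $y=\bar x_0$ the constant trajectory is a second fixed point, so (b) fails too. ∎

## References

[1] A. C. Kizilkale, R. Salhab and R. P. Malhamé. An integral control formulation of mean field game based large scale coordination of loads in smart grids. *Automatica*, 100:312–322, 2019. Statement numbers refer to arXiv:1803.00040.

[2] M. Huang, P. E. Caines and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized ε-Nash equilibria. *IEEE Transactions on Automatic Control*, 52:1560–1571, 2007.

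[3] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2:229–260, 2007.

[4] A. C. Kizilkale and R. P. Malhamé. Collective target tracking mean field control for electric space heaters. In *22nd Mediterranean Conference on Control and Automation*, 2014.

[5] Q. Lénet, M. S. Nazir and R. P. Malhamé. An inverse Nash mean field game-based strategy for the decentralized control of thermostatic loads. In *60th IEEE Conference on Decision and Control*, 2021.

[6] N. Al Dandachly, S. Gao and R. Malhamé. Price-coordinated mean field games with state augmentation for decentralized battery charging. arXiv:2604.05269, 2026.

[7] O. Diekmann. Run for your life. A note on the asymptotic speed of propagation of an epidemic. *Journal of Differential Equations*, 33:58–73, 1979.

[8] H. F. Weinberger. Long-time behavior of a class of biological models. *SIAM Journal on Mathematical Analysis*, 13:353–396, 1982.

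[9] H. K. Khalil. *Nonlinear Systems*. Prentice Hall, 3rd edition, 2002.

[10] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1988.
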